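# The Complexity of Constrained Pure Nash Equilibria on Unweighted Colour Complete Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider coordination games on unweighted colour complete graphs and ask whether prescribed choices of some players occur in some, or in every, pure Nash equilibrium. Simon and Wojtczak conjectured that these problems are hard if players have bonuses or the number $m$ of colours is unbounded. We show that neither feature is needed. The problems are NP-complete and coNP-complete with four colours and no bonuses, and both are in P with three colours and arbitrary bonuses. Unless P = NP, the published $O(nm\cdot m!)$ bound for $n$ players without bonuses therefore fails on this class. It is valid on complete graphs, where we reduce $m!$ to $(1+\sqrt2)^m$, up to polynomial factors, and rule out $2^{o(m)}$ unless FPT = W[1]. On complete graphs with bonuses, the existence problem is W[1]-complete with parameter $m$.

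## 1 Introduction

A game in which one equilibrium is easy to find may have many others, and a prediction about a player has to take all of them into account. Simon and Wojtczak (2017) formalised this for *coordination games on graphs*. Each player picks a colour from a personal list. She earns one unit for each neighbour who picks the same colour, plus a bonus that expresses her own taste. The ∃NE problem asks whether a partial colouring agrees with some pure Nash equilibrium (NE), and the ∀NE problem asks whether it agrees with all of them.

One of the classes they list as tractable is that of unweighted *colour complete* graphs without bonuses. In these graphs, the players who have access to any one colour form disjoint cliques. Their Theorem 7 states that both problems can be solved in time $O(nm\cdot m!)$ by trying all orders of the colours. They conjecture that the problems become hard if bonuses are allowed or $m$ is part of the input.

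We determine how far this result can be taken. The problems are already hard with four colours, no bonuses, lists of size at most two and bounded degree. This proves both parts of the conjecture. It also shows that, unless P = NP, their theorem needs an extra hypothesis, which we identify in Example 1. With three colours the problems are tractable, even with bonuses.

Their algorithm is correct on complete graphs, so we examine that case separately. Without bonuses, we give a single-exponential algorithm in $m$, although a game can have $m!$ equilibria. No subexponential algorithm exists unless FPT = W[1]. With bonuses, an algorithm with running time $f(m)$ times a polynomial, for some computable $f$, exists if and only if FPT = W[1].

**Related work.** Colour complete graphs come from Apt et al. (2017), who compute strong equilibria on them in polynomial time. They observe that these games are singleton congestion games with one resource for each clique of each colour. We use this view throughout, together with the potential of Rosenthal (1973). Rahn and Schäfer (2015) and Apt, Simon and Wojtczak (2019) study weighted and directed versions on other graphs. Simon and Wojtczak (2017) prove hardness for unweighted DAGs, and note hardness for *weighted* colour complete graphs by a reduction from Partition. They leave open a pseudo-polynomial algorithm for the latter class, which Theorem 2 excludes unless P = NP. We know of no earlier hardness result for these problems on unweighted colour complete graphs.

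In group activity selection, Igarashi, Bredereck and Elkind (2017) show that the existence of a Nash stable outcome is W[1]-hard in the number of activities. That model allows arbitrary preferences over group sizes, whereas here each additional companion is worth exactly one unit.

Running-time lower bounds have usually rested on the Exponential Time Hypothesis, whose refutation was announced in 2026 (see MIT Hardness Group et al. 2026). We do not use it. Like Molter (2026), we assume FPT ≠ W[1] instead.

## 2 Background

Let $G=(V,E)$ be a directed graph without loops whose $n$ nodes are the players, and let $M$ be a set of $m$ colours. Player $i$ has a nonempty **list** $C(i)\subseteq M$ and an integer **bonus** $\beta(i,c)$ for each $c\in C(i)$. Bonuses are zero unless specified. A **joint strategy** $s$ selects $s(i)\in C(i)$ for every $i$, and gives the payoffs
$$p_i(s)=|\{j: (j\to i)\in E,\ s(j)=s(i)\}|+\beta(i,s(i)).$$
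It is an **NE** if no player can strictly gain by changing only her own colour.

A **query** $q$ specifies a colour $q(i)\in C(i)$ for each $i$ in a set $Q\subseteq V$. It is a **singleton** query if $|Q|=1$. We call $s$ **consistent** with $q$ if $s|_Q=q$. The **∃NE problem** asks whether some NE is consistent with $q$, and the **∀NE problem** whether every NE is. They lie in NP and coNP, respectively.

A ∀NE query fails exactly when one of the singleton ∃NE queries $i\mapsto c$, with $i\in Q$ and $c\in C(i)\setminus\{q(i)\}$, succeeds. So algorithms for ∃NE also solve ∀NE. All our reductions query a single player who has two colours, so they also prove hardness of the complement of ∀NE.

Put $V_c=\{i:c\in C(i)\}$. The graph is **colour complete** if, for every $c$, each component of the induced subgraph $G[V_c]$ is complete. We call such a component, labelled with $c$, a **club**. Choosing a colour amounts to choosing one of the clubs to which one belongs. The **load** $\lambda(K)$ of a club $K$ is the number of players who choose it. If $K$ has colour $c$, its **score** for a member $i$ is $\lambda(K)+\beta(i,c)$. On a complete graph we identify clubs with colours.

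**Lemma 1.** *In a game on a colour complete graph:*

*(a) a joint strategy is an NE iff each player's chosen club has a strictly higher score than each of her other clubs;*

*(b) every sequence of profitable deviations is finite.*

**Proof.** A player's payoff is the score of her chosen club minus one. By moving, she would receive the current score of the other club. Scores are integers, which gives (a). For (b), the potential $\sum_K\binom{\lambda(K)}2+\sum_i\beta(i,s(i))$ increases by exactly the gain of the deviating player. □

**Example 1.** Take a path on three nodes, with edges in both directions and lists $\{a,b\},\{c\},\{a,b\}$. It is colour complete, and $(a,c,b)$ is an NE. There is no order on the colours under which every player picks her highest colour in this NE.

This contradicts Lemma 1 of Simon and Wojtczak (2017), on which their Theorem 7 rests. The proof of that lemma counts all other players who choose a colour towards a player's payoff, including those in other clubs. The proof and the theorem are correct when each $G[V_c]$ is connected. In that case, adding all missing edges changes no payoff, so the game is one on a complete graph. □

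Table 1 lists our results. We write $\mathrm{poly}$ for a polynomial in the input size whose degree does not depend on $m$. As usual in parameterised complexity, $2^{o(m)}$ means $2^{m/\iota(m)}$ for a computable, nondecreasing, unbounded function $\iota$. We use the fact that Clique, parameterised by the size of the clique, is W[1]-complete (Downey and Fellows 1995).

| Class (unweighted) | Upper bound | Lower bound |
|---|---|---|
| colour complete, 3 colours, bonuses | polynomial | |
| colour complete, 4 colours, no bonuses | NP | NP-hard |
| complete, no bonuses | $(1+\sqrt2)^m\,\mathrm{poly}$ | NP-hard; no $2^{o(m)}\,\mathrm{poly}$ unless FPT = W[1] |
| complete, bonuses, parameter $m$ | W[1]; $(n+1)^m\,\mathrm{poly}$ | W[1]-hard |

*Table 1: Results for ∃NE and for the complement of ∀NE.*

## 3 Three or Four Colours

Call two distinct clubs **adjacent** if they share a player. A club is adjacent to at most one club of each other colour $b$. Indeed, any two of its members who have $b$ in their lists are joined by an edge, so they lie in the same club of colour $b$. The graph of clubs therefore has maximum degree at most $m-1$. This is the source of the threshold between three and four colours.

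**Theorem 1.** *The ∃NE and ∀NE problems for unweighted colour complete graphs with at most three colours and arbitrary bonuses can be solved in polynomial time.*

**Proof.** Label every club $K$ with a tentative load $\lambda(K)\in\{0,\dots,n\}$, and compute scores from these labels. Call the labelling *valid at* $K$ if:

- each member of $K$ has a unique club of highest score;
- for each queried member, that club has the queried colour;
- for exactly $\lambda(K)$ members, that club is $K$.

By Lemma 1, the labellings that are valid everywhere are exactly the load vectors of the NEs consistent with the query. Validity at $K$ depends only on the labels of $K$ and its neighbours.

There are at most $3n$ clubs, and they form disjoint paths and cycles, which can be treated separately. On a cycle $K_1,\dots,K_t$, try all values of $(\lambda(K_1),\lambda(K_2))$. For $j=2,\dots,t$, compute the set of pairs $(\lambda(K_{j-1}),\lambda(K_j))$ that occur in an extension valid at $K_2,\dots,K_{j-1}$. Each set has at most $(n+1)^2$ elements and is obtained from the previous one. Finally, test validity at $K_t$ and $K_1$. Paths are handled in the same way. □

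For four colours we start from the desired graph of clubs. Let $H$ be a simple undirected graph. Place players on its vertices and edges so that every vertex has a player on it or on an incident edge. A player on a vertex is a **resident** and must choose that vertex. A player on an edge belongs to both ends and chooses one of them. Call a colouring of $H$ **good** if distinct vertices at distance at most two have different colours.

**Proposition 1.** *Fix a good colouring of $H$. Give each player the colours of her vertices as her list, and join two players in both directions whenever they share a vertex. The resulting graph is colour complete, and its clubs correspond exactly to the vertices of $H$.*

**Proof.** The players of one vertex are pairwise joined. Conversely, suppose that two players share a vertex $v$ and that both have colour $c$, through vertices $u$ and $u'$. Both $u$ and $u'$ are within distance one of $v$. Since the colouring is good, $u=u'$. □

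**Lemma 2.** *Suppose four colours are available. For any colours $u_0\ne u_1$ and $v_1\neq v_0$, there is a sequence $u_0,u_1,x_1,x_2,x_3,x_4,v_1,v_0$ in which every three consecutive colours are distinct.*

**Proof.** Choose $x_1\notin\{u_0,u_1,v_0\}$. It remains to choose pairwise distinct colours
$$x_2\notin\{u_1,x_1\},\qquad x_3\notin\{x_1,v_1\},\qquad x_4\notin\{v_1,v_0\}.$$
Each has at least two options. By Hall's theorem, the choice can fail only if the three forbidden sets coincide. They do not, because $v_0\notin\{x_1,v_1\}$. □

**Theorem 2.** *For unweighted colour complete graphs with four colours and no bonuses, ∃NE is NP-complete and ∀NE is coNP-complete. This holds for singleton queries, even if every player has at most two colours and at most ten neighbours.*

**Proof.** We reduce from SAT. Let $\phi$ be a CNF formula. By adding clauses $x\vee\neg x$, we may assume that every variable occurs with both signs. For each ordered pair $(o,o')$ of occurrences of opposite literals, introduce a variable $t_{o,o'}$. Call $t_{o,o'}$ and $t_{o',o}$ *partners*. Put
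$$\psi=\bigwedge_{\text{clauses }A}\ \ \bigvee_{o\in A}\ \ \bigwedge_{o'\text{ opposite to }o}t_{o,o'}.$$

Then $\phi$ is satisfiable iff $\psi$ can be satisfied without making two partners true. Given a satisfying assignment of $\phi$, give $t_{o,o'}$ the value of $o$. In the other direction, select from each clause an occurrence whose inner conjunction is true. No two selected occurrences are opposite, so all of them can be made true.

*The graph $H$.* Write $\psi$ as a tree in which each inner vertex has one or two children, and regard the leaves as ∧-vertices. By inserting gates with one input, we ensure that the root is an ∧-vertex and that ∧-vertices and ∨-vertices alternate. Add an extra vertex $\rho$ as the parent of the root.

Join each pair of partner leaves $t,t'$ by a new path $t,x_1,x_2,x_3,x_4,t'$. We treat $x_1,x_4$ as ∨-vertices that are children of $t,t'$, and $x_2,x_3$ as ∧-vertices that are children of $x_1,x_4$. Thus $x_2,x_3$ are the new leaves, and we call $x_2x_3$ a *conflict edge*.

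The graph $H$ has a good colouring with four colours. Colour the original tree downwards from $\rho$, giving the children of each vertex distinct colours that differ from those of the vertex and its parent. Then colour each new path by Lemma 2, where $u_1,v_1$ are the colours of $t,t'$ and $u_0,v_0$ are those of their parents.

Call a set $I$ of ∧-vertices a *certificate* if it contains the root and satisfies:

1. every child of a member of $I$ has a child in $I$;
2. no conflict edge has both ends in $I$.

A certificate exists iff $\phi$ is satisfiable. If $\psi$ is satisfied with no two partners true, take the true ∧-vertices. Conversely, if we make exactly the leaves in $I$ true, then all members of $I$ are true, by induction from the leaves.

By discarding the members that have an ∧-ancestor outside $I$, we can make any certificate satisfy one more condition:

3. the grandparent of every member other than the root is in $I$.

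*The players.* On the edge from each ∧-vertex to its parent, place one player, the *input player* of that ∧-vertex. On every other edge, place a *pair* of players. Add residents until each ∧-vertex has five players in total, each ∨-vertex has seven, and $\rho$ has four. Every ∨-vertex, and also $\rho$, then has at least three residents.

Proposition 1 gives a colour complete game in which each player has at most $4+6$ neighbours. The query asks the input player of the root to choose the root.

(⇒) Take a consistent NE, and let $I$ be the set of ∧-vertices chosen by their input players. It contains the root. Let $v\in I$. The parent of $v$ has load at least three, so $\lambda(v)\ge4$ by Lemma 1. The two players of a pair always make the same choice, and losing a pair would leave $v$ with load at most three. Hence all five players of $v$ choose $v$. This proves condition 2.

If $u$ is a child of $v$, the pair on $uv$ chooses $v$, so $\lambda(u)\le4$. One of the other five players of $u$ must therefore choose a different vertex. She is the input player of a child of $u$, and that child lies in $I$. This proves condition 1.

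(⇐) Let $I$ be a certificate satisfying condition 3. No two of its members are adjacent, so we can fix all five players of each $v\in I$ on $v$. Let the other players start anywhere and make profitable deviations until none remains.

Each member of $I$ has load five. By conditions 1 and 3, a ∨-vertex adjacent to $I$ has both its parent and a child in $I$, so its load is at most $7-2-1=4$. Any other vertex adjacent to $I$ is $\rho$ or the far end of a conflict edge, and has load at most three. Hence the fixed players have no profitable deviation either, and we have a consistent NE. □

## 4 Complete Graphs without Bonuses

A game on a complete graph without bonuses can have $m!$ equilibria (Simon and Wojtczak 2017, Example 2). A faster algorithm must therefore avoid listing them. We count them instead, processing the colours by decreasing load. Colours of equal load need care, because Lemma 1 forbids a tie at the top of any list.

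For $U\subseteq M$ and $0\le\ell\le n$, define
$$g_\ell(U)=|\{i:C(i)\cap U\ne\emptyset\}|-\ell|U|.$$
Let $P_\ell(U)$ be the set of colours $c\in U$ such that exactly $\ell$ players have $C(i)\cap U=\{c\}$. Write $S\to_\ell U$ if
$$U\setminus P_\ell(U)\subseteq S\subseteq U\quad\text{and}\quad g_\ell(S)=g_\ell(U).$$
Call $U$ **admissible** if $q(i)\in U$ for every $i\in Q$ whose list meets $U$.

> **Algorithm 1:** Counting consistent NEs on a complete graph without bonuses.
>
> 1. Set $a_{n+1}(\emptyset)=1$, and $a_{n+1}(U)=0$ for $U\neq\emptyset$.
> 2. For $\ell=n,\dots,0$ and each $U\subseteq M$, set $a_\ell(U)=\sum_{S\to_\ell U}a_{\ell+1}(S)$ if $U$ is admissible, and $a_\ell(U)=0$ otherwise.
> 3. Return $a_0(M)$.

**Theorem 3.** *On unweighted complete graphs without bonuses, the NEs consistent with a query can be counted in time $(1+\sqrt2)^m\,\mathrm{poly}$. The same bound holds for ∃NE and ∀NE.*

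**Proof.** For $S\subseteq U$, call a player *new* if her list meets $U$ but not $S$. We claim that $S\to_\ell U$ is equivalent to the following statement:

(∗) Every new player has exactly one colour in $U$, and each $c\in U\setminus S$ is this colour for exactly $\ell$ players.

If $c\in U\setminus S$, every player with $C(i)\cap U=\{c\}$ is new. So the second half of (∗) says that $U\setminus S\subseteq P_\ell(U)$. It accounts for $\ell|U\setminus S|$ distinct new players. The equation $g_\ell(S)=g_\ell(U)$ says that there are no others. This proves the claim.

Algorithm 1 counts the chains of admissible sets
$$\emptyset=S_{n+1}\to_n S_n\to_{n-1}\cdots\to_0 S_0=M.$$
Given an NE, put $S_\ell=\{c:\lambda(c)\ge\ell\}$. By Lemma 1, every step satisfies (∗).

Conversely, given a chain, each player is new at exactly one step $\ell$. Let her choose her unique colour in $S_\ell$. By (∗), each colour in $S_\ell\setminus S_{\ell+1}$ then has load $\ell$. Each player's other colours have smaller loads than her chosen one, so we obtain an NE.

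These two maps are inverse to each other. The first set in the chain that meets $C(i)$ meets it in $\{s(i)\}$. Hence the NE is consistent iff every set in its chain is admissible, and the algorithm is correct.

It remains to evaluate the sums quickly. We use a folklore method for sums over subcubes, known for example from the programming task "Snake Escaping" (JOI 2018). Fix $\ell$ and one of the $O(nm)$ possible values $t$ of $g_\ell$. Let $h(S)=a_{\ell+1}(S)$ if $g_\ell(S)=t$, and $h(S)=0$ otherwise. The fast zeta transform computes all the values $\hat h(X)=\sum_{S\subseteq X}h(S)$ with $O(m2^m)$ additions.

For an admissible $U$ with $g_\ell(U)=t$, write $P=P_\ell(U)$. Inclusion–exclusion gives
$$a_\ell(U)=\sum_{X\subseteq P}h(U\setminus X)=\sum_{Y\subseteq U\setminus P}(-1)^{|Y|}\,\hat h(U\setminus Y).$$
The shorter of these two sums has at most $2^{|U|/2}$ terms, and
$$\sum_{U\subseteq M}2^{|U|/2}=(1+\sqrt2)^m.$$
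All the numbers involved have polynomially many bits. □

Our remaining lower bounds come from one construction, which makes the load of a single colour evaluate a counting function. Let $\mathcal F$ be a multiset of $r$ vectors in $\{0,\dots,D\}^k$, where $k,D\ge1$. Let $F(y)$ be the number of $a\in\mathcal F$ with $a\le y$ in every coordinate. A *resident* of a colour is a player whose list contains only that colour.

**Proposition 2.** *Given $\mathcal F$ and integers $0\le\sigma\le kD$ and $0\le\tau\le r$, one can construct, in time polynomial in $k$, $D$ and $r$, a game on an unweighted complete graph with $k+4$ colours and a singleton query on a player with two colours, such that a consistent NE exists iff*
$$\text{some }y\in\{0,\dots,D\}^k\text{ satisfies }\textstyle\sum_jy_j=\sigma\text{ and }F(y)=\tau.\tag{1}$$
*The bonuses lie in $\{0,\dots,n\}$ and are all zero if $D=1$. If every vector in $\mathcal F$ has at most two nonzero entries, every list has at most three colours.*

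**Proof.** Put $w=r+2$ and $T=w(D+\sigma)+\tau$. We first build a game $\Gamma$ with colours $z,x_1,\dots,x_k$ and the following players:

- $wD$ residents of $z$, and $T+1-wD$ residents of each $x_j$;
- for each $j$ and each $t\in\{1,\dots,D\}$, a group of $w$ *counters* of type $(j,t)$, with list $\{z,x_j\}$ and bonus $(t-1)w$ for $x_j$;
- for each $a\in\mathcal F$, a *tester* with list $\{z\}\cup\{x_j:a_j\ge1\}$ and bonus $(a_j-1)w$ for each such $x_j$.

We show that $\Gamma$ has an NE with $\lambda(z)=T$ iff (1) holds.

(⇒) In such an NE, the values $t\in\{1,\dots,D\}$ with $T>\lambda(x_j)+(t-1)w$ form an initial segment $\{1,\dots,y_j\}$, possibly empty. By Lemma 1, a counter of type $(j,t)$ chooses $z$ iff $t\le y_j$, and the tester for $a$ chooses $z$ iff $a\le y$. Therefore
$$T=wD+w\textstyle\sum_jy_j+F(y).$$
Both $F(y)$ and $\tau$ lie in $\{0,\dots,w-1\}$, so (1) follows.

(⇐) Given $y$, assign to $z$ the counters with $t\le y_j$ and the testers with $a\le y$. Assign every other counter to her colour $x_j$, and every other tester to some $x_j$ with $a_j>y_j$. Then $\lambda(z)=T$. If $e_j\le r$ testers choose $x_j$, then
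$$\lambda(x_j)+(t-1)w=T+1+e_j+(t-1-y_j)w.$$
This is at least $T+1$ for $t>y_j$ and at most $T-1$ for $t\le y_j$.

So the only possible profitable deviations move a tester between two colours $x_j$ with $a_j>y_j$. Such a move preserves the form of the assignment. By Lemma 1(b), we reach an NE with $\lambda(z)=T$.

It remains to express $\lambda(z)=T$ by a query. Introduce three colours $z_1,z_2,z_3$ with $T-1$, $T-2$ and $T$ residents, respectively. Enlarge the lists of two residents of $z$ to $\{z,z_1\}$. Add three players with lists $\{z_2,z\}$, $\{z_2,z_1\}$ and $\{z_2,z_3\}$. The query asks the last of them to choose $z_2$.

In a consistent NE we have $\lambda(z_2)>\lambda(z_3)\ge T$. So all three added players choose $z_2$, and $\lambda(z_2)=T+1$. It follows that $\lambda(z)\le T$ and $\lambda(z_1)\le T$. The two players with list $\{z,z_1\}$ make the same choice. It cannot be $z_1$, whose load would then be $T+1$. They therefore choose $z$, which forces $\lambda(z)>T-1$. Thus $\lambda(z)=T$, and the original players form an NE of $\Gamma$.

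Conversely, an NE of $\Gamma$ with $\lambda(z)=T$ extends to a consistent NE by assigning the three added players to $z_2$. □

**Theorem 4.** *The following hold for unweighted complete graphs without bonuses, even for singleton queries.*

*(a) When $m$ is part of the input, ∃NE is NP-complete and ∀NE is coNP-complete. A $\gamma^m\,\mathrm{poly}$ algorithm for either gives a $\gamma^k\,\mathrm{poly}$ algorithm for Hitting Set on $k$ elements, with sets of unrestricted size.*

*(b) Unless FPT = W[1], neither problem can be solved in time $2^{o(m)}\,\mathrm{poly}$.*

**Proof.** Apply Proposition 2 with $D=1$ and $\tau=0$, and identify vectors with subsets of $\{1,\dots,k\}$. Condition (1) asks for a set $Y$ of size $\sigma$ that contains no member of $\mathcal F$. Equivalently, the complement of $Y$ is a hitting set of size $k-\sigma$. Since $m=k+4$, part (a) follows.

For (b), we encode Clique with logarithmically many elements per vertex. This type of argument appears in Chen et al. (2005), and the encoding by subsets of half size follows Cygan et al. (2016).

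Suppose we seek a clique of size $\kappa$ in a graph with $N$ vertices, where $2\le\kappa\le N$. Put $h=\lceil\log_2N\rceil$ and take $\kappa$ disjoint blocks of $2h$ elements each. As $\binom{2h}{h}\ge N$, we can map the $h$-subsets of each block onto the vertices. Let $\mathcal F$ consist of:

- all $(h+1)$-subsets of each block;
- all unions of two $h$-subsets from different blocks whose images are equal or nonadjacent.

Then $|\mathcal F|=O(\kappa^2N^4)$. Set $\sigma=\kappa h$. A set $Y$ of this size contains no member of $\mathcal F$ iff it has exactly $h$ elements in each block and the corresponding $\kappa$ vertices form a clique.

The game has size polynomial in $N$ and has $m=2\kappa h+4$ colours. Suppose it can be solved in time $2^{m/\iota(m)}\,\mathrm{poly}$. If $\iota(m)\ge\kappa$, the first factor is $O(N^2)$. Otherwise, $m$ is bounded by a computable function of $\kappa$. So Clique is in FPT. □

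## 5 Complete Graphs with Bonuses

With bonuses, the order of the loads no longer determines an equilibrium, but their values still do.

**Proposition 3.** *A game on an unweighted complete graph with arbitrary bonuses has at most $(n+1)^{m-1}$ NEs. They can be listed with $O(m(n+1)^m)$ arithmetic operations.*

**Proof.** Enumerate the load vectors with sum $n$. For each, check that every player has a unique colour of highest score and that these choices reproduce the loads. By Lemma 1, this finds every NE exactly once. □

For fixed $m$, the bound on the number of equilibria is optimal up to a constant factor.

**Example 2.** Let $M=\{1,\dots,m\}$ with $m\ge2$, and let $R\ge1$. For each pair $c<d$ and each $j\in\{-R,\dots,R-1\}$, take a player with list $\{c,d\}$ and bonus $mj+1$ for $d$. There are $n=m(m-1)R$ players.

For $y\in\{0,\dots,R\}^m$ with $y_m=0$, consider the loads
$$\lambda(c)=\sum_{d\ne c}(R+y_c-y_d).$$
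Then $\lambda(c)-\lambda(d)=m(y_c-y_d)$. So player $(c,d,j)$ strictly prefers $c$ if $j<y_c-y_d$, and strictly prefers $d$ otherwise. Of the players with list $\{c,d\}$, exactly $R+y_c-y_d$ prefer $c$ and $R+y_d-y_c$ prefer $d$. These choices reproduce $\lambda$, and we obtain $(R+1)^{m-1}$ distinct NEs. □

Proposition 3 shows that, on complete graphs with fixed $m$, bonuses leave both problems in P. The next theorem describes the difficulty they do cause.

**Theorem 5.** *On unweighted complete graphs with bonuses, ∃NE and the complement of ∀NE are W[1]-complete with parameter $m$. Hardness holds for singleton queries, lists of size at most three and bonuses in $\{0,\dots,n\}$.*

**Proof.** *Hardness.* We encode Clique by counting orthants, in the spirit of the reduction to Klee's measure problem by Chan (2010). Suppose we seek a clique of size $\kappa$ in a graph on $\{0,\dots,D\}$, where $2\le\kappa\le D+1$.

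Let $\chi(a,b)=0$ if $a$ and $b$ are adjacent, and $\chi(a,b)=1$ otherwise, including when $a=b$. Extend $\chi$ by zero when an argument is $-1$. Put
$$\Delta(a,b)=\chi(a,b)-\chi(a-1,b)-\chi(a,b-1)+\chi(a-1,b-1),$$
and note that $|\Delta(a,b)|\le2$.

Let $k=2\kappa$, and let $\mathbf e_1,\dots,\mathbf e_k$ be the unit vectors. With $a$ and $b$ ranging over $\{0,\dots,D\}$, let $\mathcal F$ contain:

- $2a+1$ copies of $a\mathbf e_i$, for each $i$ and $a$;
- $2+\Delta(a,b)$ copies of $a\mathbf e_i+b\mathbf e_j$, for each $i<j\le\kappa$ and each $a,b$;
- two copies of $a\mathbf e_i+b\mathbf e_j$, for each other pair $i<j$ and each $a,b$.

The sums of $\Delta$ telescope, so
$$\begin{aligned}F(y)&=\sum_i(y_i+1)^2+2\sum_{i<j}(y_i+1)(y_j+1)+\sum_{i<j\le\kappa}\chi(y_i,y_j)\\&=\Big(k+\sum_iy_i\Big)^2+\sum_{i<j\le\kappa}\chi(y_i,y_j).\end{aligned}$$

Set $\sigma=\kappa D$ and $\tau=(k+\sigma)^2$. We have $\tau\le F(D,\dots,D)=r$ and $r=O(\kappa^2D^2)$. Any solution of (1) makes $y_1,\dots,y_\kappa$ a clique. Conversely, a clique extends to a solution by $y_{\kappa+i}=D-y_i$. Proposition 2 now gives a polynomial reduction with $m=2\kappa+4$.

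*Membership.* We use the characterisation of Chen, Flum and Grohe (2005). A problem with parameter $m$ is in W[1] if, for some computable $f$, a nondeterministic random access machine decides it under two conditions:

- the running time, the addresses and the stored numbers are at most $f(m)\,\mathrm{poly}$;
- all guesses, each of one number, occur among the last $f(m)$ steps.

For $\lambda\in\{0,\dots,n\}^M$, let $N_c(\lambda)$ count the players $i\in V_c$ who are unqueried or have $q(i)=c$, and who satisfy
$$\lambda(d)-\lambda(c)<\beta(i,c)-\beta(i,d)\quad\text{for all }d\in C(i)\setminus\{c\}.$$
No player is counted for two colours. By Lemma 1, a consistent NE exists iff some $\lambda$ with sum $n$ satisfies $N_c(\lambda)=\lambda(c)$ for all $c$. The machine will guess $\lambda$. So it suffices to prepare tables from which $N_c(\lambda)$ can be read in a number of steps that depends only on $m$.

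Represent each eligible player by the point with coordinates $\beta(i,c)-\beta(i,d)$ for $d\ne c$. Use the value $n+1$ when $d\notin C(i)$, and truncate all coordinates to $[-n-1,n+1]$. We must count the points that exceed a given vector in $\{-n,\dots,n\}^{m-1}$ in every coordinate. We do this with a range tree of large degree, an idea due to Bentley and Maurer (1980).

Put $b=\lfloor n^{1/m}\rfloor+1$, so that $n<b^m\le2^mn$. Call an interval *basic* if it has the form
$$\{ub^{j+1}+1,\dots,ub^{j+1}+vb^j\},\qquad u\ge0,\quad 0\le j<m,\quad 1\le v<b.$$
By expansion in base $b$, every initial segment of $\{1,\dots,n\}$ is a disjoint union of at most $m$ basic intervals. Each position lies in at most $mb$ basic intervals.

The root of the tree holds all the points. A node at depth $t<m-1$ sorts its points by decreasing coordinate $t+1$. It has one child for each basic interval of positions in this list, holding the points in those positions. For each of the $2n+1$ possible thresholds, the node stores pointers to at most $m$ children that partition its points above that threshold. A node at depth $m-1$ stores the number of its points.

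The sets at depth $t$ have total size at most $n(mb)^t\le(2m)^mn^2$, so the tree can be built in time $(2m)^m\,\mathrm{poly}$. To evaluate $N_c(\lambda)$, follow the pointers and add up the numbers at the leaves reached. This visits at most $m^m$ nodes, as required.

For the complement of ∀NE, build the tables for each of the at most $nm$ singleton queries that contradict $q$, and guess one of these queries together with $\lambda$. □

## 6 Conclusions

On unweighted colour complete graphs, the constrained equilibrium problems are in P with three colours and are NP-complete or coNP-complete with four, with or without bonuses. The method of enumerating colour orders applies when each colour forms a single club and there are no bonuses. In that case, assuming FPT ≠ W[1], its factorial dependence on $m$ can be lowered to a single exponential but not to $2^{o(m)}$. Under the same assumption, no fixed-parameter algorithm can accommodate arbitrary bonuses.

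We have not determined the best base of the exponential. Theorem 3 achieves $1+\sqrt2$, while by Theorem 4 any base below 2 would carry over to general Hitting Set. It would be interesting to know whether base 2 can be attained.

## References

- Apt, K. R.; de Keijzer, B.; Rahn, M.; Schäfer, G.; and Simon, S. 2017. Coordination games on graphs. *International Journal of Game Theory* 46. arXiv:1501.07388.
- Apt, K. R.; Simon, S.; and Wojtczak, D. 2019. Coordination games on weighted directed graphs. arXiv:1910.02693.
- Bentley, J. L., and Maurer, H. A. 1980. Efficient worst-case data structures for range searching. *Acta Informatica* 13.
- Chan, T. M. 2010. A (slightly) faster algorithm for Klee's measure problem. *Computational Geometry* 43.
- Chen, J.; Chor, B.; Fellows, M.; Huang, X.; Juedes, D.; Kanj, I. A.; and Xia, G. 2005. Tight lower bounds for certain parameterized NP-hard problems. *Information and Computation* 201.
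- Chen, Y.; Flum, J.; and Grohe, M. 2005. Machine-based methods in parameterized complexity theory. *Theoretical Computer Science* 339.
- Cygan, M.; Dell, H.; Lokshtanov, D.; Marx, D.; Nederlof, J.; Okamoto, Y.; Paturi, R.; Saurabh, S.; and Wahlström, M. 2016. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms* 12.
- Downey, R. G., and Fellows, M. R. 1995. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science* 141.
- Igarashi, A.; Bredereck, R.; and Elkind, E. 2017. On parameterized complexity of group activity selection problems on social networks. In *AAMAS*.
- MIT Hardness Group; Brunner, J.; Demaine, E. D.; Frei, F.; Gomez, T.; Hecher, M.; Li, J.; and Lynch, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.
- Molter, H. 2026. Running-time lower bounds under FPT ≠ W[1]. arXiv:2611.26080.
- Rahn, M., and Schäfer, G. 2015. Efficient equilibria in polymatrix coordination games. arXiv:1504.07518.
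- Rosenthal, R. W. 1973. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory* 2.
- Simon, S., and Wojtczak, D. 2017. Constrained pure Nash equilibria in polymatrix games. In *AAAI*. Statement numbers refer to arXiv:1611.09515.
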